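# CONVEX POLICIES FOR INTEGER ALLOCATIONS ON THE SIMPLEX: CONSTRUCTION AND RESOLUTION THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## Abstract

Dividing $n$ indivisible units among $K$ alternatives means choosing a point of a grid on the simplex. The multinomial policy randomizes over this grid, but its value can be nonconvex when the objective is convex. We determine the cost of removing this defect. For $K\ge3$, we construct a grid policy whose value is convex for every convex objective. Its expected $\ell_1$ distance from its parameter is $\widetilde O(\min\{1,K^{3/4}n^{-1/2}\})$. No convexity-preserving grid policy does better, up to factors logarithmic in $Kn$.

We also determine what can be learned on the grid without a convex policy value. For convex $\ell_1$-Lipschitz objectives, bounded noise, and $n\ge K$, average regret $O(\min\{\sqrt{K/n},K^{3/2}/n\})$ is attainable after a number of rounds polynomial in $Kn$. Up to a factor of order $\sqrt{\log 2T}$, no algorithm playing on the grid does better at any horizon $T\le\frac12e^{K/96}$. This lower bound holds even with exact feedback and against the best grid allocation.

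## 1 Introduction

Many allocation problems distribute whole units, such as servers, vehicles, or time slots. With $n$ units and $K$ alternatives, the normalized decisions form a grid on the simplex. A randomized policy turns this discrete problem into a continuous one: it maps a parameter in the simplex to a distribution over nearby grid points.

We ask when the resulting continuous problem inherits the convexity of the objective. We identify the resolution at which this is possible for all convex objectives at once. We then compare it with the resolution that an arbitrary bandit algorithm needs.

### 1.1 Motivation

Anonymous (2027) studies bandit convex optimization through the multinomial policy, whose value is the Bernstein polynomial of the objective. Its approximation error is $O(\sqrt{K/n})$. The central difficulty in that work is that the policy value can be nonconvex and can have spurious local minima. The paper responds by restricting the objective to a smooth or "MP convex" class, or by adding a correction to the update.

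A third option is to change the policy. With continuous actions this is easy, since shrinking the parameter and adding independent noise preserves convexity (Flaxman et al., 2005). On the grid with $K=2$, rounding to the two neighboring points works and has error at most $1/n$. For $K\ge3$, it is not evident that any accurate convexity-preserving grid policy exists.

### 1.2 Related work

**Convexity-preserving approximation.** Multivariate Bernstein operators do not preserve convexity, and the classical response is to impose stronger conditions on the function (Chang & Davis, 1984; Sauer, 1991). Choné & Le Meur (2001) found a related obstruction for convex piecewise linear functions on regular meshes. We know of no earlier grid policy for $K\ge3$ that preserves the convexity of every objective and has vanishing error. Table 1 summarizes the rates.

Table 1: Approximation error of grid policies for $K\ge3$.

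| Policy | Value convex for every convex objective | Error |
|---|---|---|
| Nearest grid point | No | $O(K/n)$ |
| Multinomial, $n\ge2$ (Anonymous, 2027) | No | $O(\sqrt{K/n})$ |
| **Algorithm 1** | Yes | $\widetilde O(K^{3/4}n^{-1/2})$ |
| **Every convex policy** | Yes | $\widetilde\Omega(\min\{1,K^{3/4}n^{-1/2}\})$ |

**Convex rounding.** Dughmi et al. (2011) introduced rounding schemes whose expected welfare is concave in the fractional solution, and used them to design truthful mechanisms. Their scheme applies to sums of matroid rank functions. We ask for the analogous property for all convex objectives.

**Optimization from function values.** Recent bounds for convex bandits allow arbitrary feasible actions (Fokkema et al., 2024; Bakhtiari et al., 2026; Rajaraman & Han, 2026). Rounding these actions produces an inexact value oracle. Belloni et al. (2015) and Risteski & Li (2016) study how much adversarial error such an oracle may have. Our instances are exactly convex, and the difficulty comes from the grid alone. We use the algorithm of the former paper. From the latter we borrow the strategy of hiding a direction from all typical queries.

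### 1.3 Our contributions

**A policy that preserves convexity.** Algorithm 1 uses the same actions as the multinomial policy and takes $O(K)$ scalar operations to sample. Its value is exactly convex for every continuous convex objective (Theorem 3.1(i)). Score-function gradient descent therefore needs no correction term (Corollary 3.1).

**A matching lower bound.** The error of this policy is optimal up to logarithmic factors, jointly in $K\ge3$ and $n$ (Theorem 3.1(ii)). For accuracy $\varepsilon$ below a constant times $(\log K)^{-3/2}$, resolution $\widetilde\Theta(K^{3/2}/\varepsilon^2)$ is necessary and sufficient for convexity. The multinomial policy reaches the same accuracy at resolution $K/\varepsilon^2$.

**The limits of all grid algorithms.** For $n\ge K$ and horizons between a polynomial in $Kn$ and $\frac12e^{K/96}$, Theorem 3.2 determines the minimax regret on the grid within a factor $O(\sqrt{\log2T})$. In this range, the multinomial rate $\sqrt{K/n}$ is optimal up to a constant when $n\le K^2/\log 2T$. It can be improved when $n\gg K^2$.

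## 2 Problem Formulation and Convex Policies

### 2.1 Problem statement

Let $K\ge3$ and $n\ge1$. Write
$$\Delta:=\{x\in\mathbb R^K_{\ge0}:\|x\|_1=1\},\qquad \mathcal G_n:=\Delta\cap n^{-1}\mathbb Z^K,\qquad\Lambda:=\log(Kn).$$
An *objective* is a continuous convex function $V:\Delta\to\mathbb R$, with minimum $V^*$. Lipschitz constants refer to $\|\cdot\|_1$. The letters $c,C$ denote positive universal constants that may change between occurrences.

A *grid algorithm* plays $X_t\in\mathcal G_n$ and observes $O_t=V(X_t)+\epsilon_t$. The noise satisfies $|\epsilon_t|\le1$ and has mean zero given $X_t$ and the past. Define
$$R_T:=\sum_{t=1}^T\big(V(X_t)-V^*\big),\qquad R_T^{\rm grid}:=\sum_{t=1}^T\Big(V(X_t)-\min_{\mathcal G_n}V\Big)\le R_T .$$

### 2.2 Grid policies and value function

**Definition 2.1 (Grid policy).** A grid policy $P$ assigns a distribution $P_m$ on $\mathcal G_n$ to each $m\in\Delta$. Its value function and error are
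$$F_V(m):=\mathbb E_{X\sim P_m}V(X),\qquad \operatorname{err}(P):=\sup_{m\in\Delta}\mathbb E_{X\sim P_m}\|X-m\|_1 .$$

The error equals the supremum of $\|F_V-V\|_\infty$ over 1-Lipschitz objectives, as the choice $V=\|\cdot-m\|_1$ shows.

**Definition 2.2 (Convex policy).** A grid policy is *convex* if $F_V$ is convex for every objective $V$. We write $\mathcal E(K,n)$ for the infimum of $\operatorname{err}(P)$ over convex policies.

The next lemma connects this property to gradient methods.

**Lemma 2.1 (Convexity and stationary points).** *Suppose the probabilities $P_m(x)$ are differentiable in $m$, and the mean of $P_m$ is an injective affine function of $m$. Then $P$ is convex if and only if, for every objective $V$, every stationary point of $F_V$ in the relative interior of $\Delta$ is a global minimizer.*

We do not require the mean of $P_m$ to equal $m$. The reason is the following observation, which adapts the boundary example of Anonymous (2027, Proposition F.1).

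**Proposition 2.1 (Smooth convex policies need bias).** *If a convex policy has differentiable probabilities on the closed simplex and mean exactly $m$ for all $m$, then its error is at least one.*

Both statements are proved in Appendix A.

## 3 A Convex Policy and Its Optimality

### 3.1 A convex sampling algorithm

Adding noise before rounding makes the nonconvexity caused by the grid small. To cancel what remains, we move the center of the noise along a slightly concave map. We then restore an affine mean by occasionally playing a vertex.

**Rounding.** For $x\in\mathbb R^K$ with coordinate sum one, define $\mathsf{rd}(x)$ as follows. Round the first $K-1$ coordinates independently and without bias to adjacent multiples of $1/n$. Choose the last coordinate to keep the sum equal to one.

**The concave map.** Put $b:=(1/K,\dots,1/K,1)$, $a:=m+b$, and $\beta:=1/(4\log K)$. Define the weighted geometric means
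$$\phi_k(m):=a_k^{1-2\beta}\prod_{j=1}^Ka_j^{\beta/K}.\tag{1}$$

**Parameter choice.** For a sufficiently large universal constant $C_1\ge1$, set
$$s:=C_1K^{3/4}n^{-1/2},\qquad H:=20\Lambda,\qquad\delta:=8sH.\tag{2}$$
Let $\rho(w):=1/(\pi\cosh w)$. Fix a $C^2$ cutoff $\chi:\mathbb R\to[0,1]$ that equals one on $[-H,H]$ and vanishes outside $[-H-1,H+1]$, with its first two derivatives bounded by a universal constant. Let $\bar\rho$ be the probability density proportional to $\rho\chi^2$. Finally, put $A(m):=m+3\delta a$ and $\alpha:=\|A(m)\|_1$. The number $\alpha$ does not depend on $m$.

> **Algorithm 1** Sampling from the convex policy, for $\delta\le1/10$
>
> 1. **Input:** $m\in\Delta$.
> 2. Draw independent $\omega_1,\dots,\omega_K\sim\bar\rho$.
> 3. Set $Y_k\leftarrow m_k+\delta\phi_k(m)+sa_k\omega_k$ for each $k$.
> 4. Draw $B\in\{0,\dots,K\}$ with $\mathbb P(B=0)=\|Y\|_1/\alpha$ and $\mathbb P(B=k)=(A_k(m)-Y_k)/\alpha$.
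> 5. If $B=0$, play $\mathsf{rd}(Y/\|Y\|_1)$. Otherwise play the vertex $e_B$.

### 3.2 The resolution needed for convexity

**Theorem 3.1 (Optimal error of convex policies).** *Let $K\ge3$ and $n\ge1$.*

*(i) Construction. If $\delta\le1/10$, Algorithm 1 defines a convex policy with $C^2$ probabilities, mean $A(m)/\alpha$, and error at most $33\delta$. In all cases,*
$$\mathcal E(K,n)\le C\min\{1,\ \Lambda K^{3/4}n^{-1/2}\}.$$

*(ii) Joint lower bound.*
$$\mathcal E(K,n)\ge c\min\{(\log K)^{-3/2},\ \Lambda^{-1/2}K^{3/4}n^{-1/2}\}.$$

*(iii) Lower bound without logarithms. $\mathcal E(K,n)\ge cn^{-1/2}$.*

The proofs are in Appendices B and C. The lower bounds assume nothing about the smoothness, mean, or computational cost of the policy. Part (iii) shows that the rate $1/n$ available for two alternatives is already lost with three.

The lower bounds come from aliasing. A convex function can have fine ripples that look, on the grid, like a slow nonconvex wave. An accurate policy reproduces this wave, so it must supply curvature of its own to cancel it. That curvature accumulates over order $K$ directions, and its total is limited by the error of the policy.

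**Corollary 3.1 (Uncorrected policy gradient).** *Suppose $\delta\le1/10$. Let $V_1,\dots,V_T$ be objectives with values in $[0,1]$, fixed in advance and observed with noise as in Section 2.1. Use $O_t$ times the likelihood score of $(Y,B)$ as the gradient estimate. With a suitable constant step size, projected stochastic gradient descent on $m$ satisfies*
$$\mathbb E\sum_{t=1}^TV_t(X_t)\le\min_{m\in\Delta}\sum_{t=1}^TF_{V_t}(m)+CK^{3/4}\sqrt{nT}.$$

The corollary illustrates what exact convexity provides. It does not improve known rates for unrestricted actions.

### 3.3 Regret at a fixed resolution

Every point of $\Delta$ is within distance $K/n$ of the grid. The next theorem shows that a grid algorithm generally cannot approach this accuracy, whether or not it uses a convex policy.

**Theorem 3.2 (Regret of grid algorithms).** *Let $n\ge K\ge3$, and consider 1-Lipschitz objectives.*

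*(i) Lower bound. Suppose $K\ge96\log 2T$. For every grid algorithm, even with noiseless feedback, some objective satisfies*
$$\mathbb E[R_T^{\rm grid}]\ge cT\min\left\{\sqrt{\frac Kn},\ \frac{K^{3/2}}{n\sqrt{\log2T}}\right\}.$$

*(ii) Upper bound. Suppose $T\ge(Kn)^C$. Under the noise model of Section 2.1, some grid algorithm satisfies, for every such objective,*
$$\mathbb E[R_T]\le CT\min\left\{\sqrt{\frac Kn},\ \frac{K^{3/2}}n\right\}.$$

The proof is in Appendix D. The first rate in (ii) also follows from Anonymous (2027, Theorem 3.1); we include a short argument for completeness.

For example, take $n\asymp K^{3/2}$ with $K$ large. The grid contains an $O(K^{-1/2})$-optimal allocation. Yet every algorithm has worst-case average regret $\Omega(K^{-1/4})$ for all $T\le\frac12e^{\sqrt K}$.

## 4 Conclusion

For $K\ge3$, a policy on the multinomial grid can preserve the convexity of every objective, and the least error of such a policy is $\widetilde\Theta(\min\{1,K^{3/4}n^{-1/2}\})$. Learning needs less resolution than convexity does. At the accuracy that the multinomial policy attains in high dimension, a nonconvex policy value is therefore unavoidable.

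The logarithmic gaps remain open, and we have not optimized the polynomial horizon in Theorem 3.2(ii). We also do not know the best error of convex policies that are exactly unbiased and hence nonsmooth.

## A Proofs of the Basic Properties

Symbols introduced in an appendix are local to it.

**Proof of Lemma 2.1.** Stationary points of a convex function are global minimizers. Conversely, fix $V$ and a relative interior point $m_0$. Since the mean map is injective and affine, there is a linear $\ell$ such that the affine function $F_\ell$ has the same tangential gradient as $F_V$ at $m_0$. Then $m_0$ is stationary for $F_{V-\ell}$, so it minimizes this function. Thus $F_V$ lies above its tangent plane at every relative interior point. By continuity it is convex on $\Delta$. □

**Proof of Proposition 2.1.** Take $V(x)=|x_1-x_2|$. A distribution whose mean lies on an edge is supported on that edge. Hence $F_V(m)=m_i$ on the edge joining $e_3$ to $e_i$, for $i=1,2$. The tangent plane of $F_V$ at $e_3$ therefore equals $m_1+m_2$ on the face spanned by $e_1,e_2,e_3$. At $m=(e_1+e_2)/2$, convexity gives $F_V(m)\ge1$, whereas $V(m)=0$. □

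## B Proof of Theorem 3.1(i)

If $\delta>1/10$, a policy that always plays the same vertex proves the bound on $\mathcal E$. Assume $\delta\le1/10$. By (2),
$$K/n\le K^{3/2}/n\le s^2\le\delta/160,\qquad 2H\le1/s.\tag{3}$$
In Sections B.1–B.4, the constants $C$ do not depend on $C_1$.

### B.1 Feasibility and approximation

We have $1/K\le a_k\le2$, $\|a\|_1\le3$, $\beta\le1/4$, and $K^\beta=e^{1/4}$. These give $a_k/2\le\phi_k\le2a_k$. Since $s|\omega_k|\le\delta/4$,
$$m_k+\tfrac14\delta a_k\le Y_k\le m_k+\tfrac94\delta a_k,\qquad 1\le\|Y\|_1\le\alpha\le1+9\delta\le2.\tag{4}$$
So line 4 of the algorithm defines a probability distribution. The last coordinate of $Y/\|Y\|_1$ is at least $\delta/8\ge K/n$, so the rounded point lies in $\mathcal G_n$. The mean action given $Y$ is $A(m)/\alpha$.

A vertex is chosen in line 4 with probability at most $9\delta$. Otherwise the distance from the action to $m$ is at most $2(\|Y\|_1-1)+2K/n\le15\delta$. The error is thus at most $33\delta$.

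The density $p_m$ of $Y$ is $C^2$ jointly in $m$ and its argument, and is supported in a fixed compact set. Hence the action probabilities are $C^2$.

### B.2 Reduction to a monotone concave function

Fix an objective $V$ and put $\ell(y):=\sum_ky_kV(e_k)$. On the nonnegative orthant define
$$W(y):=\ell(y)-\|y\|_1V(y/\|y\|_1),\qquad W(0):=0.$$
This function is nonnegative, concave, and positively homogeneous. It is therefore superadditive and coordinatewise nondecreasing.

For $y$ with coordinate sum $t>0$, write $\mathsf{rd}(y):=t\,\mathsf{rd}(y/t)$. By (3) and (4), both $Y$ and $\mathsf{rd}(Y)$ belong to
$$\Omega:=\{y:y\ge\delta b/8,\ \|y\|_1\le2\}.$$

Let $w_0:=W(b)$, and let $g$ be a supergradient of $W$ at some $y\in\Omega$. Homogeneity gives $\langle g,y\rangle=W(y)$ and $\langle g,\cdot\rangle\ge W$ on the orthant. Since $y\le2Kb$, we have $W(y)\le2Kw_0$. Also $\langle g,b\rangle\le(8/\delta)\langle g,y\rangle$ and $16K/\delta\le n$. Consequently,
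$$g\ge0,\qquad w_0\le\langle g,b\rangle\le nw_0.\tag{5}$$

Replace $W$ by the infimum of all these linear functions $\langle g,\cdot\rangle$. This leaves $W$ unchanged on $\Omega$. The new function is concave and Lipschitz on $\mathbb R^K$, and its gradient satisfies (5) almost everywhere.

Define $D(y):=W(y)-\mathbb EW(\mathsf{rd}(y))$. Jensen's inequality gives $D\ge0$, and $D\le2Kw_0$ on the support of $Y$. By the definition of the policy,
$$\alpha F_V(m)=\ell(A(m))-\mathbb EW(Y)+\mathbb ED(Y).\tag{6}$$
The first term is affine in $m$. We compare the curvatures of the other two using the quantity
$$S:=\mathbb E\langle\nabla W(Y),b\rangle\ge w_0.$$

### B.3 A second-order bound on rounding loss

**Lemma B.1.** *Let $f:\mathbb R^d\to\mathbb R$ be concave and Lipschitz. Let $p>0$ be integrable, log-concave, and $C^1$, with $\|\nabla\log p\|_\infty\le\lambda$. Let $\mathsf r$ denote independent unbiased rounding to $\eta\mathbb Z^d$, and suppose $\eta\lambda\sqrt d\le1$. Then*
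$$\int\big(f(y)-\mathbb Ef(\mathsf r(y))\big)p(y)\,dy\le C\eta^2\lambda\int\|\nabla f(y)\|_1\,p(y)\,dy.$$

*Proof.* Rescale so that $\eta=1$. Put $\tau(y):=\prod_k(1-|y_k|)_+$. Then $\mathbb P(\mathsf r(y)=z)=\tau(y-z)$, and $\tau$ is also a centered probability density. The kernel
$$\kappa(y,y'):=\sum_{z\in\mathbb Z^d}\tau(y-z)\tau(y'-z)$$
is symmetric. For fixed $y'$, it is the density of $y'+\xi$, where $\xi$ has independent centered coordinates in $[-2,2]$.

By Jensen's inequality, $\mathbb Ef(\mathsf r(y))\ge\int\kappa(y,y')f(y')\,dy'$. By concavity, the left side of the lemma is therefore at most
$$\iint\kappa(y,y')p(y)\langle\nabla f(y'),y-y'\rangle\,dy\,dy'=\int\big\langle\nabla f(y'),\mathbb E[\xi\,p(y'+\xi)]\big\rangle\,dy'.$$

Let $\xi'$ be $\xi$ with coordinate $k$ set to zero. Independence gives $\mathbb E[\xi_kp(y'+\xi')]=0$, so
$$|\mathbb E[\xi_kp(y'+\xi)]|\le2(e^{2\lambda}-1)\,\mathbb Ep(y'+\xi').$$
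Log-concavity and Hoeffding's lemma give
$$\mathbb Ep(y'+\xi')\le p(y')\,\mathbb Ee^{\langle\nabla\log p(y'),\xi'\rangle}\le e^{2d\lambda^2}p(y')\le e^2p(y').$$
Each coordinate of $\mathbb E[\xi\,p(y'+\xi)]$ is thus at most $C\lambda p(y')$ in absolute value. □

Let $p_m^\circ$ be the density that $Y$ would have with $\rho$ in place of $\bar\rho$. Call the region corresponding to $\|\omega\|_\infty<H$ the *core*. Its complement has $p_m^\circ$-mass at most $2Ke^{-H}$, where $e^{-H}=(Kn)^{-20}$. It follows that $p_m\le2p_m^\circ$ everywhere, and that $p_m^\circ\le p_m$ on the core.

Apply Lemma B.1 on each slice $\sum_ky_k=t$, for $t\in[1,2]$, using the first $K-1$ coordinates. Take $f=W$, $p=p_m^\circ$, $\eta=t/n$, and $\lambda=2K/s$. The hypotheses hold because $\rho$ is log-concave, $|(\log\rho)'|\le1$, and (3) gives $\eta\lambda\sqrt K\le4s\le1$. With $g=\nabla W$, we have
$$\|\nabla f\|_1=\sum_{k<K}|g_k-g_K|\le K\langle g,b\rangle.$$
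Integrating over $t$, and using (5) outside the core, yields
$$\mathbb ED(Y)\le\frac{CK^2}{n^2s}\big(S+2Ke^{-H}nw_0\big)\le\frac{CK^2}{n^2s}\,S.\tag{7}$$

### B.4 Comparison of curvatures

Fix a relative interior point $m$ and a tangent direction $u$. Let $\partial$ denote differentiation in $m$ along $u$. Put
$$r_k:=u_k/a_k,\qquad v_k:=|r_k|+\|r\|_2/\sqrt K,\qquad\text{so that }\sum_kv_k^2\le4\|r\|_2^2.$$

**Curvature supplied by the concave map.** The exponents in (1) sum to $1-\beta$. Let $\Xi_k$ be a random variable that equals $r_j$ with probability given by the total exponent of $a_j$ in $\phi_k$, and equals zero with probability $\beta$. Differentiation gives
$$\partial\phi_k=\phi_k\,\mathbb E\Xi_k,\qquad\partial^2\phi_k=-\phi_k\operatorname{Var}\Xi_k.$$
We have $|\mathbb E\Xi_k|\le v_k$ and
$$v_k^2\ge\operatorname{Var}\Xi_k\ge\min_{z\in\mathbb R}\frac\beta K\sum_j\big[(r_j-z)^2+z^2\big]\ge\frac\beta{2K}\|r\|_2^2.$$

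For fixed $\omega$, the map $m\mapsto Y-\delta\phi$ is affine. Apply the supergradient inequality at $Y(m)$ to both points $Y(m\pm tu)$, add, and take expectations. The function $\mathbb EW(Y)=\int Wp_m$ is $C^2$, so dividing by $t^2$ and letting $t\to0$ gives
$$\partial^2\mathbb EW(Y)\le\delta\,\big\langle\mathbb E\nabla W(Y),\partial^2\phi\big\rangle\le-\frac{\delta\beta}{4K}S\|r\|_2^2\le-\frac{10s}KS\|r\|_2^2.\tag{8}$$
Here we used $\phi\ge b/2$ and $\delta\beta\ge40s$.

**Curvature lost to rounding.** Write $p_m(y)=\prod_kq_k$, where
$$q_k:=\frac{\bar\rho(w_k)}{sa_k},\qquad w_k:=\frac{y_k-m_k-\delta\phi_k}{sa_k}\qquad(1\le k\le K).$$
On the support, $|w_k|\le1/s$ by (3). The bounds on $\phi_k$ and its derivatives give
$$|\partial w_k|\le Cv_k/s,\qquad|\partial^2w_k|\le Cv_k^2/s.\tag{9}$$

The first two derivatives of $\log\rho$ are bounded by one. On the core it follows that
$$\partial^2p_m\ge p_m\,\partial^2\log p_m\ge-Cs^{-2}\|r\|_2^2\,p_m.$$
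Outside the core, we use $|\bar\rho'|+|\bar\rho''|\le C\rho$ and the product rule to obtain
$$|\partial^2p_m|\le C\Big(\sum_kv_k/s\Big)^2p_m^\circ\le CKs^{-2}\|r\|_2^2\,p_m^\circ.$$
Integrate these bounds against $D$, which lies in $[0,2Kw_0]$ on the support. By (7),
$$\partial^2\mathbb ED(Y)\ge-\frac{C\|r\|_2^2}{s^2}\big(\mathbb ED(Y)+K^3e^{-H}w_0\big)\ge-\frac{C_2K^2}{n^2s^3}S\|r\|_2^2=-\frac{C_2}{C_1^4}\,\frac sKS\|r\|_2^2,\tag{10}$$
where $C_2$ is universal. Choose $C_1^4\ge C_2$. Equations (6), (8), and (10) give $\partial^2F_V\ge0$. Continuity extends convexity to the closed simplex. □

### B.5 Proof of Corollary 3.1

Given $(Y,B)$, the law of the action does not depend on $m$. Hence $O_t$ times the score of $(Y,B)$ is unbiased for the tangential gradient of $F_{V_t}$. Along $u$, this score equals
$$\sum_k\partial\log q_k+\mathbf 1\{B\ne0\}\frac{(1+3\delta)u_B}{A_B-Y_B}.$$

The terms of the sum are independent and centered. Since $\int(\bar\rho')^2/\bar\rho\le C$, equation (9) bounds their total variance by $C\|r\|_2^2/s^2$. By (4), the last term is at most $2\|r\|_\infty/\delta$ in absolute value.

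Now use $\|r\|_2\le K\|u\|_2$ and sum over an orthonormal tangent basis. The estimator has second moment at most $CK^3/s^2$. Projected gradient descent on $\Delta$ with step $\eta$ therefore has expected regret at most $1/\eta+C\eta TK^3/s^2$ (Zinkevich, 2003). Optimizing $\eta$ proves the claim. □

## C Proof of Theorem 3.1(ii) and (iii)

Fix a convex policy $P$, and put $\mathsf e:=n\operatorname{err}(P)$. Each probability $P_m(x)$ is a difference of convex functions of $m$, and is therefore measurable. Since $\mathcal G_n\subseteq\mathcal G_{kn}$,
$$\mathcal E(K,n)\ge\mathcal E(K,kn)\qquad\text{for every integer }k\ge1.\tag{11}$$

Choose $d\ge1$ with $2d<K$. Set $I:=\{1,\dots,d\}$, $J:=\{d+1,\dots,2d\}$, $N:=n/(4d)$, and $Q:=[0,2N]^{2d}$. Identify $x\in Q$ with the parameter whose first $2d$ coordinates are $x/n$ and whose remaining mass is on coordinate $K$. Write $\mathbb E_x$ for expectation under the policy at this parameter.

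Let $Z\in\mathbb Z^{2d}$ consist of the first $2d$ coordinates of $nX$, and put $\zeta:=Z-x$. Then $\mathbb E_x\|\zeta\|_1\le\mathsf e$ and $\|\zeta\|_1\le2n$.

### C.1 Curvature forced by aliasing

For $\sigma\ge4$, let $h$ be the Huber function
$$h(t):=\begin{cases}t^2/(2\sigma),&|t|\le\sigma,\\|t|-\sigma/2,&|t|>\sigma.\end{cases}\tag{12}$$
Define $\Psi(x):=\mathbb E_x\sum_{i\in I}h(\zeta_i)$, so that $0\le\Psi\le\mathsf e$.

Fix $M\ge4d/\sigma$, an index $j\in J$, and signs $\theta\in\{\pm1\}^I$, extended by zero on $J$. Put $w:=\sigma e_j-\theta/2$, and define
$$\pi(x):=\mathbb P_x\Big(\Big|\sum_{i\in I}\theta_ih'(\zeta_i)\Big|>M/2\Big),\qquad\gamma(x):=\mathbb E_x|\zeta_j|/\sigma,$$
$$q(x):=\pi(x)+10\gamma(x)+\frac{20\mathsf e}{d\sigma},\qquad\nu(x):=\tfrac12M\gamma(x)+2n\pi(x).$$

**Lemma C.1.** *Let $L\ge1$ be an integer with $x\pm Lw\in Q$. Let a subscript $\ell$ denote evaluation at $x+\ell w$. Then*
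$$\Psi_L+\Psi_{-L}-2\Psi_0\ge\frac d{8\sigma}\sum_{|\ell|<L}(L-|\ell|)\big(1.4-q_{\ell-1}-2q_\ell-q_{\ell+1}\big)-\nu_{-L}-2\nu_0-\nu_L.\tag{13}$$

*Proof.* **Two convex objectives.** Put $h_i(y):=h(y-x_i)$, and let $\underline h_i$ be the maximum of the tangent lines of $h_i$ at the integers. Then
$$0\le h_i(y)-\underline h_i(y)\le\operatorname{dist}(y,\mathbb Z)^2/(2\sigma),\tag{14}$$
with equality on the right when $|y-x_i|\le\sigma-1$. At each $y$, the function $\underline h_i$ has a subgradient within $1/\sigma$ of $h_i'(y)$.

Let $t_z:=(z_j-x_j)/(2\sigma)$, and define
$$U(z):=\min_{t\in\mathbb R}\Big\{\sum_{i\in I}h_i(z_i+\theta_it)+M|t-t_z|\Big\}.$$
Define $\underline U$ in the same way with $\underline h_i$. Both are convex, being partial minima of jointly convex functions. We regard them as objectives through $Z$. By (14), their difference $D:=U-\underline U$ lies in $[0,d/(8\sigma)]$.

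**Their difference on the grid.** Sample the policy at $x+kw$, where $k\in\{-1,0,1\}$, and let $\zeta$ be the deviation from that point. Call the sample *good* if

- $|\sum_{i\in I}\theta_ih'(\zeta_i)|\le M/2$;
- $|\zeta_j|\le\sigma/10$;
- at most $d/10$ indices $i\in I$ have $|\zeta_i|>\sigma/2$.

By Markov's inequality, the sample is good with probability at least $1-q_k$. We have
$$t_Z=\frac k2+\frac{\zeta_j}{2\sigma},\qquad Z_i+\theta_it_Z-x_i=\zeta_i+\frac{\theta_i\zeta_j}{2\sigma}.$$

For a good sample, each of the two sums over $I$ has a subgradient in $t$ at $t_Z$ of magnitude at most $M/2+2d/\sigma\le M$. Both minima are therefore attained at $t_Z$. Since $Z_i$ is an integer,
$$\operatorname{dist}(Z_i+\theta_it_Z,\mathbb Z)=\operatorname{dist}(t_Z,\mathbb Z).$$
This distance is at most $0.05$ when $k=0$, and at least $0.45$ when $k=\pm1$. By (14), a good sample has $D(Z)\le0.01\,d/(8\sigma)$ in the first case and $D(Z)\ge0.729\,d/(8\sigma)$ in the second.

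The function $F_{\underline U}$ is convex. Hence
$$F_U(x+w)+F_U(x-w)-2F_U(x)\ge\frac d{8\sigma}\big(1.4-q_{-1}-2q_0-q_1\big).\tag{15}$$

**Summation along the line.** Replacing $x$ by $x+\ell w$ in the definition of $U$ only translates $t$, so it leaves $U$ unchanged. Thus (15) holds at every $x+\ell w$ with $|\ell|<L$, for the same $U$. Summing with weights $L-|\ell|$ bounds $F_U(x+Lw)+F_U(x-Lw)-2F_U(x)$ below by the weighted sum in (13).

It remains to show that $|F_U-\Psi|\le\nu$ on the line. At any of its points,
$$U(Z)=\min_t\Big\{\sum_{i\in I}h(\zeta_i+\theta_it)+M\Big|t-\frac{\zeta_j}{2\sigma}\Big|\Big\}.$$
Replacing $\zeta_j$ by zero changes this by at most $M|\zeta_j|/(2\sigma)$. The result lies between zero and $\sum_ih(\zeta_i)\le2n$. It equals $\sum_ih(\zeta_i)$ outside the event defining $\pi$. □

The weights $L-|\ell|$ in (13) sum to $L^2$.

### C.2 Proof of part (iii)

By (11), we may assume $n\ge64$. Take $d=1$, $M=2$, $x=(N,N)$, and $\sigma=L=\lfloor\sqrt n/2\rfloor$. Then $x\pm Lw\in Q$ and $\pi\equiv0$.

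Suppose $\mathsf e\le\sigma/300$. Then $q\le0.1$ and $\nu\le\mathsf e/4$, so (13) gives $2\mathsf e\ge\sigma/8-\mathsf e$. This is a contradiction. Hence $\operatorname{err}(P)>\sigma/(300n)$. □

### C.3 Proof of part (ii)

Take $d:=\lfloor(K-1)/2\rfloor\ge K/4$. For a sufficiently large universal constant $B$, put
$$L:=\Big\lfloor\Big(\frac N{B^2\Lambda\sqrt d}\Big)^{1/2}\Big\rfloor,\quad\sigma:=L\sqrt d,\quad M:=10\sqrt{d\Lambda},\quad\tau:=\frac N{B\sqrt\Lambda},\quad\eta:=(Kn)^{-10}.$$
First assume $n\ge n_0:=B'K^{3/2}\log^2K$, where the universal constant $B'$ is large enough to ensure $L\ge4\sqrt\Lambda$. Then
$$\sigma\ge4,\qquad\frac{4d}\sigma\le M\le2.5\sigma,\qquad L\sigma\le\frac N{B^2\Lambda},\qquad\|Lw\|_2\le\frac{2\tau}{B\sqrt\Lambda}.$$

**A random walk of parameters.** Start at $x_0\sim\mathcal N(N\mathbf 1,\tau^2\mathrm{Id})$. For $t=0,\dots,d-1$, draw $j_t\in J$, $\theta_t\in\{\pm1\}^I$, and $\xi_t\in\{\pm1\}$ independently and uniformly. Set
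$$w_t:=\sigma e_{j_t}-\theta_t/2,\qquad x_{t+1}:=x_t+\xi_tLw_t.$$
For large $B$, the walk has two properties at each step.

(a) *With probability at least $1-\eta$, both points $x_t\pm Lw_t$ lie in $Q$.* The initial Gaussian displacement exceeds $N/4$ in some coordinate with probability at most $4de^{-B^2\Lambda/32}$. In a given coordinate of $I$, the accumulated steps exceed $N/4$ with probability at most $2e^{-N^2/(8\sigma^2)}$. A given coordinate of $J$ is selected at least $k$ times with probability at most $1/k!$, and moving it by $N/4$ takes at least $B^2\Lambda/4$ selections. The final displacement is at most $N/4$ in each coordinate. A union bound proves the claim.

(b) *For $|\ell|\le L$ and bounded $f\ge0$, possibly depending on $(j_t,\theta_t)$,*
$$\mathbb Ef(x_t+\ell w_t)\le2\,\mathbb Ef(x_t)+\eta\sup f.$$
Condition on everything except $x_0$. Under the shifted Gaussian, the log-likelihood ratio has law $\mathcal N(v/2,v)$ with $v\le4/(B^2\Lambda)$. It exceeds $\log2$ with probability at most $\eta$.

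**The gain per step.** Extend $\Psi,\pi,\gamma$ by zero outside $Q$. At step $t$, define $\pi$ and $\gamma$ using $(j_t,\theta_t)$, which is independent of $x_t$. Hoeffding's inequality and averaging over $j_t$ give
$$\mathbb E\pi(x_t)\le2e^{-M^2/(8d)}\le\eta,\qquad\mathbb E\gamma(x_t)\le\frac{\mathsf e}{d\sigma}.$$

Suppose $\mathsf e\le d\sigma/1000$. Since $\gamma\le n$, property (b) shows that at every $x_t+\ell w_t$ with $|\ell|\le L$,
$$\mathbb E\pi\le3\eta,\qquad\mathbb E\gamma\le0.003,\qquad\mathbb Eq\le0.1,\qquad\mathbb E\nu\le0.0015M+6n\eta.$$

Take expectations in (13). On the exceptional event in (a), its left side is at least $-4n$ and its right side is at most $n$. That event therefore costs at most $5n\eta$. Using $dL^2=\sigma^2$ and $n\eta\le3^{-10}$, we obtain
$$2\,\mathbb E[\Psi(x_{t+1})-\Psi(x_t)]\ge\sigma/8-0.006M-29n\eta\ge\sigma/10.$$
Summing over the $d$ steps gives $\mathsf e\ge d\sigma/20$, a contradiction. Consequently,
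$$\operatorname{err}(P)>\frac{d^{3/2}L}{1000\,n}\ge c\,\Lambda^{-1/2}K^{3/4}n^{-1/2}.$$

If $n<n_0$, choose a multiple of $n$ in $[n_0,2n_0]$. The bound just proved and (11) then give $\mathcal E(K,n)\ge c(\log K)^{-3/2}$. □

## D Proof of Theorem 3.2

### D.1 The lower bound

Put $d:=\lfloor K/2\rfloor\ge K/3$ and
$$\sigma:=\left\lfloor\min\left\{\sqrt{n/K},\ \sqrt{d/(32\log2T)}\right\}\right\rfloor\ge1.$$
Let $h$ be given by (12) with this $\sigma$. Fix an integer vector $z^0$ with sum $n$ and all coordinates at least $\lfloor n/K\rfloor$. Represent an allocation $x$ by the first $2d$ coordinates $y$ of $nx-z^0$. The reference objective is $U_0(y)/n$, where $U_0(y):=\sum_kh(y_k)\ge0$.

Draw $\theta\in\{\pm1\}^{2d}$ uniformly subject to $\theta_{2i}=-\theta_{2i-1}$, and extend it by zero if $K$ is odd. Then $(z^0+\sigma^2\theta)/n$ is a grid allocation. Call a grid point $y$ *typical* if
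$$\sum_k\theta_kh'(y_k)\le\frac d{2\sigma}.$$
The left side is a sum of $d$ independent centered variables in $[-2,2]$. A fixed $y$ is therefore atypical with probability at most $e^{-d/(32\sigma^2)}\le1/(2T)$.

For each grid point $y$, define
$$g_k(y):=h'(y_k)-\frac{\theta_k}{2\sigma}\mathbf 1\{|y_k|<\sigma\},\qquad\ell_y(y'):=U_0(y)+\langle g(y),y'-y\rangle.$$
If $|y_k|<\sigma$, then $g_k(y)$ is the forward or backward unit difference of $h$ at $y_k$. Otherwise it is the derivative. Thus $\|g(y)\|_\infty\le1$, and $\ell_y\le U_0$ at all integer points.

Let $U_\theta$ be the maximum of $\ell_y$ over typical grid points; the point $y=0$ is always typical. Then $U_\theta/n$ is a convex 1-Lipschitz objective. It agrees with the reference objective at every typical grid point.

For every $y$,
$$\ell_y(\sigma^2\theta)=\sigma^2\sum_k\theta_kh'(y_k)+\sum_k\Big[h(y_k)-y_kh'(y_k)+\frac{\theta_ky_k-\sigma^2}{2\sigma}\mathbf 1\{|y_k|<\sigma\}\Big].$$
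The bracket equals $-\sigma/2$ when $|y_k|\ge\sigma$. Otherwise it equals $(\theta_ky_k-y_k^2-\sigma^2)/(2\sigma)$, which is at most $-\sigma/2$ because $y_k$ is an integer. Hence
$$U_\theta(\sigma^2\theta)\le d\sigma/2-d\sigma=-d\sigma/2.$$

Run the algorithm on the reference objective with exact feedback. Its actions are independent of $\theta$, so with probability at least $1/2$ they are all typical. On this event, the run on $U_\theta/n$ with the same internal randomness is identical. Each round then incurs grid regret at least $d\sigma/(2n)$. Averaging over $\theta$ proves (i). □

### D.2 The upper bound

If $n<9K$, the bound follows from $R_T\le2T$. Assume $n\ge9K$ and put $d:=K-1$. On $\mathcal S:=\{y\in\mathbb R^d_{\ge0}:\|y\|_1\le n\}$, define
$$f(y):=nV\big(y/n,\ 1-\|y\|_1/n\big).$$
This function is convex and 2-Lipschitz, so it has subgradients $g(y)$ with $\|g(y)\|_\infty\le2$ throughout $\mathcal S$.

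Set $\sigma:=\min\{\sqrt{n/K},\sqrt K\}$ and $\gamma:=d(\sigma+2)/n\le1$. For $y\in\mathcal S$, let $Y$ be uniform on $(1-\gamma)y+[0,\sigma]^d$. Let $Z$ be its independent unbiased rounding to $\mathbb Z^d$. Then $Z$ and all $Z+e_k$ belong to $\mathcal S$, and $\|Y-y\|_1,\|Z-y\|_1\le5d\sigma$.

By Azuma's inequality, $\mathbb Ef(Z)$ and $\mathbb Ef(Z+e_k)$ can be estimated to any fixed inverse-polynomial accuracy in polynomially many rounds. We use polynomially many estimates, and make their total failure probability at most $1/n$.

**The case $n\le K^2$.** Put $\bar g:=\mathbb Eg(Z)$. Convexity gives
$$\mathbb Eg_k(Z)\le\mathbb E[f(Z+e_k)-f(Z)]\le\mathbb Eg_k(Z+e_k).$$
The laws of $Z$ and $Z+e_k$ have total variation distance at most $1/\sigma$. We can therefore compute $\hat g$ with $\|\hat g-\bar g\|_\infty\le5/\sigma$. For a minimizer $y^*$, averaging the subgradient inequality at $Z$ yields
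$$f(y)-f(y^*)\le\langle\hat g,y-y^*\rangle+20d\sigma+10n/\sigma.$$

Run $n^2$ steps of projected gradient descent with these estimates. The average of the linear terms is $O(\sqrt d)$. The average iterate thus has suboptimality $O(d\sigma+n/\sigma)=O(\sqrt{Kn})$ for $f$.

**The case $n>K^2$.** We have $\mathbb E[Z_k-Y_k\mid Z_k]=0$ unless $Z_k$ is at distance less than one from an endpoint of the range of $Y_k$. There are at most four such integers, each of probability at most $1/\sigma$. By independence of the coordinates,
$$0\le\mathbb Ef(Z)-\mathbb Ef(Y)\le\mathbb E\langle g(Z),Z-Y\rangle\le8d/\sigma.$$
So we can evaluate the convex Lipschitz function $y\mapsto\mathbb Ef(Y)$ within $\eta:=9d/\sigma$. To obtain a consistent oracle, round queries to a fine finite net and reuse the estimate at a repeated point.

We now use the following consequence of Belloni et al. (2015). Suppose a Lipschitz convex function on a $d$-dimensional simplex can be evaluated within uniform error $\eta$. Then simulated annealing returns a point with expected suboptimality $O(d\eta)$. The number of evaluations is polynomial in $d$ and in the product of the Lipschitz constant and the diameter, divided by $\eta$.

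Here $\sigma=\sqrt K$, so the resulting point has expected suboptimality $O(d^2/\sigma+d\sigma)=O(K^{3/2})$ for $f$.

In either case, round the resulting point down to an integer vector, which costs at most $2d$. Play that allocation in all remaining rounds. Dividing by $n$ gives
$$\mathbb E[R_T]\le(Kn)^{O(1)}+CT\min\{\sqrt{K/n},\ K^{3/2}/n\}.$$
The first term is absorbed when $T\ge(Kn)^C$. □
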